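# A converse to the superlinear convergence theorem for Broyden's method in Hilbert space

Claude

*Autonomous unpublished manuscript*

Let $A$ be an invertible operator between separable real Hilbert spaces, and let $\|A^{-1}B_1-I\|<1/2$. We prove that Broyden's method with initial operator $B_1$ is locally Q-superlinearly convergent for all smooth equations with derivative $A$ at the root if and only if $B_1-A$ is compact. Its error quotients are square summable for all these equations if and only if $B_1-A$ is a Hilbert–Schmidt operator. The necessity of both conditions is new. When a condition is violated, the corresponding rate fails for a residual set of smooth perturbations of the affine equation and of starting points near the root. For affine equations with $A^{-1}B_1$ normal, we give a necessary and sufficient condition for each individual well defined run.

*Key words:* Broyden's method, superlinear convergence rate, compact operators, Hilbert–Schmidt operators, Baire category.

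## 1. Introduction

In this paper we determine which initial operators guarantee a superlinear rate for Broyden's method. Let $X,Y$ be separable real Hilbert spaces. Let $F$ map a neighborhood of $\hat x\in X$ into $Y$, with $F\hat x=0$ and with an invertible derivative $A=F'_{\hat x}$. Broyden's method [2] is

$$p_i=-B_i^{-1}Fx_i,\qquad x_{i+1}=x_i+p_i,\qquad B_{i+1}=B_i+\frac{Fx_{i+1}\otimes p_i}{\|p_i\|^2}, \tag{1.1}$$

where $(y\otimes v)x=\langle v,x\rangle y$. The convergence is called superlinear if the quotients

$$q_i=\frac{\|x_{i+1}-\hat x\|}{\|x_i-\hat x\|} \tag{1.2}$$

tend to zero. In finite dimensions, this holds whenever $F'$ is Lipschitz continuous and $x_1,B_1$ are close enough to $\hat x,A$, see [3].

Sachs [13] showed that in Hilbert space these hypotheses give weak convergence of $(x_{i+1}-\hat x)/\|x_i-\hat x\|$ to zero, and he asked when the convergence is strong. He proved that it is strong if $B_1-A$ is a Hilbert–Schmidt operator, and his argument yields $\sum q_i^2<\infty$. Griewank [8] showed that compactness of $B_1-A$ suffices for $q_i\to0$. Kelley and Sachs [10] gave another proof. Later work treats Banach spaces [9], generalized equations [1] and explicit rates [11].

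These results give sufficient conditions. In the other direction there are particular examples, such as those of Fortuna [5] and Stoer [14] for related methods. An example shows that some hypothesis is needed, but it leaves open whether compactness can be replaced by a weaker condition on $B_1-A$. Affine equations suggest that it can. If $(A^{-1}B_1-I)^2=0$, the affine equation is solved in at most four steps, whether or not $B_1-A$ is compact.

We show that no weaker condition exists in the usual range $\|A^{-1}B_1-I\|<1/2$ of the local theory. For *every* noncompact error in this range, there is a $C^\infty$ equation with derivative $A$ for which the nearby starting points with superlinear convergence form a meager set. In the same sense, the Hilbert–Schmidt condition is necessary for $\sum q_i^2<\infty$. To our knowledge neither converse was known. Both follow from Theorem 4.5: for a residual set of equations and starting points, in the spaces defined in Section 2, superlinear convergence forces $\|B_i-A\|\to0$. For an individual run, the much weaker Dennis–Moré condition [4] is enough.

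The second section contains the linear rate and the known sufficient conditions. In the third section we expand the resolvent of the initial error of an affine problem in a continued fraction built from the iterates. A single superlinear run then has strong spectral consequences. The fourth section treats the initial errors which this spectral test does not exclude. There we show that an arbitrarily small change of the equation and the starting point makes the iteration stop, after which it can be restarted in any direction. The last section gives an application to integral equations.

## 2. Linear rate of convergence

Multiplying $F$ and $B_1$ by $A^{-1}$ does not change the iterates. After a translation and a dilation we may therefore assume that

$$X=Y,\qquad \hat x=0,\qquad Fx=x+Gx$$

on the open unit ball $U$. We write

$$D_i=B_i-I,\qquad f_i=Fx_i,\qquad e_i=\frac{p_i}{\|p_i\|},\qquad v_i=\frac{p_i}{\|p_i\|^2},\qquad d_i=\frac{Gx_{i+1}-Gx_i}{\|p_i\|}.$$

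Then

$$p_i=-B_i^{-1}f_i,\qquad B_{i+1}=B_i+f_{i+1}\otimes v_i, \tag{2.1}$$

$$x_{i+1}=-D_ip_i-Gx_i,\qquad D_{i+1}=D_i(I-e_i\otimes e_i)+d_i\otimes e_i. \tag{2.2}$$

The sequence $(x_i,B_i)$ is called a *run*. It *stops* at $n$ if $x_n=0$. In that case we put $q_i=0$ for $i\ge n$, so that a run which stops counts as superlinear.

We use two spaces of nonlinear terms $G:U\to X$.

* $\mathcal G^1$ is the Banach space of $C^1$ maps with $G0=0$ for which $\|G'_x\|/\|x\|^{1/2}$ is bounded and tends to zero as $x\to0$. The supremum of this quotient is the norm $|G|$. This space contains all maps with Lipschitz continuous derivative and $G0=0$, $G'_0=0$.
* $\mathcal G^\infty$ is the Fréchet space of $C^\infty$ maps whose derivatives of every order $k\ge0$ are bounded on $U$ and vanish at $0$. Its topology is given by the supremum norms of these derivatives. It is continuously embedded in $\mathcal G^1$.

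The symbol $\mathcal G$ denotes either space. In both, the maps which vanish near $0$ are dense. Indeed, let $\theta$ be smooth, with $\theta=0$ on $[0,1]$ and $\theta=1$ on $[2,\infty)$. The product rule and the decay of $G$ and its derivatives at $0$ show that $\theta(\|x\|^2/r^2)Gx$ tends to $G$ in $\mathcal G$ as $r\to0$.

The next two results are known in substance [8, 10, 13]. We include their short proofs because we need the estimates.

**Lemma 2.1.** *Let $\|D_1\|<1/2$. There are $\delta,\kappa\in(0,1)$, depending only on $\|D_1\|$, such that for each pair in the open set*

$$\Omega=\{(G,x_1)\in\mathcal G\times U:\ x_1\ne0,\ |G|\,\|x_1\|^{1/2}<\delta\}$$

*the run is well defined and $q_i\le\kappa$. With $\delta_i=\delta\kappa^{(i-1)/2}$, every step satisfies $\|d_i\|\le\delta_i$ and*

$$(1-\kappa)\|D_ie_i\|-\delta_i\le q_i\le(1+\kappa)\|D_ie_i\|+\delta_i. \tag{2.3}$$

**Proof.** Choose $\|D_1\|<\sigma<1/2$ and $\sigma/(1-\sigma)<\kappa<1$. Take $\delta$ so small that

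$$\sigma+\delta\le\kappa(1-\sigma),\qquad \|D_1\|+\sum_i\delta_i\le\sigma.$$

Suppose that $\|x_i\|\le\kappa^{i-1}\|x_1\|$ and $\|D_i\|\le\|D_1\|+\sum_{j<i}\delta_j$. Then $B_i$ is invertible and $\|Gx_i\|\le\delta_i\|x_i\|$. From $x_{i+1}=B_i^{-1}(D_ix_i-Gx_i)$ we obtain $q_i\le\kappa$. The mean value inequality gives $\|d_i\|\le\delta_i$, and (2.2) yields

$$\|D_{i+1}\|\le\|D_i\|+\delta_i. \tag{2.4}$$

This completes the induction. Finally, (2.3) follows from (2.2) and $1-\kappa\le\|p_i\|/\|x_i\|\le1+\kappa$. ∎

**Theorem 2.2.** *Let $\|D_1\|<1/2$ and $(G,x_1)\in\Omega$. If $D_1$ is compact, then $q_i\to0$. If $D_1$ is a Hilbert–Schmidt operator, then $\sum q_i^2<\infty$.*

**Proof.** We may assume that the run does not stop. Equation (2.2) gives the identity [13, (3.14)]

$$D_{i+1}D_{i+1}^*=D_iD_i^*-D_ie_i\otimes D_ie_i+d_i\otimes d_i.$$

Hence, for $h\in X$,

$$\sum_{i<n}\langle h,D_ie_i\rangle^2=\|D_1^*h\|^2-\|D_n^*h\|^2+\sum_{i<n}\langle h,d_i\rangle^2. \tag{2.5}$$

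Summation over an orthonormal basis and (2.3) prove the second assertion.

Equation (2.5) also shows that $D_ie_i\to0$ weakly. By (2.2), each $D_ie_i$ has the form $D_1w+\sum_{j<i}t_jd_j$ with $\|w\|\le1$ and $|t_j|\le1$. If $D_1$ is compact, all these vectors lie in one compact set, so the convergence is strong. Now use (2.3). ∎

## 3. Superlinear rate for affine equations

In this section $G=0$ on all of $X$. We impose no bound on $D_1$ or $x_1$. We only assume that the run is well defined, that is, each $B_i$ used in a step is invertible. Note that $\|D_i\|\le\|D_1\|$ by (2.2).

Functions of a complex variable $z$ take their values in the complexification $X_{\mathbb C}$ or in the operators on it. The form $\langle\cdot,\cdot\rangle$ is extended bilinearly. A function defined near $z=0$ is called meromorphic in a larger disc if it has a meromorphic extension to that disc.

A vector $x\in X$ is *algebraic* for $T\in B(X,X)$ if $r(T)x=0$ for some nonzero real polynomial $r$. Equivalently, $x$ lies in a finite-dimensional invariant subspace of $T$. The algebraic vectors form a linear subspace.

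We use the following theorem of Gay [6]: on a nonsingular linear system in $\mathbb R^m$, a well defined run of Broyden's method stops after at most $2m$ steps.

**Lemma 3.1.** *If $G=0$, the run is well defined, and $x_1$ is algebraic for $D_1$, then the run stops.*

**Proof.** Let $M$ be a finite-dimensional invariant subspace of $B_1$ containing $x_1$. If $B_iM\subset M$ and $x_i\in M$, then $B_i$ maps $M$ onto itself. Hence $p_i,x_{i+1}\in M$ and $B_{i+1}M\subset M$. The restriction of the run to $M$ is thus a run of Broyden's method, and Gay's theorem applies. ∎

The first part of the next theorem is modeled on the theorems of Worpitzky and Van Vleck for scalar continued fractions, see [15]. The second resembles Weyl's inequality [16], with the error quotients in the place of singular values.

**Theorem 3.2.** *Let $G=0$, let the run be well defined, and put $\chi(z)=(I-zD_1)^{-1}x_1$.*

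(i) *If $R\ge1$ and $q_i\le1/(20R)$ for all but finitely many $i$, then $\chi$ is meromorphic in $|z|<R$.*

(ii) *If $q_i\to0$, then $\chi$ is meromorphic in $\mathbb C$. Denote its poles by $1/\lambda_j$. There is a constant $C$, depending on the run, such that*

$$\sum_j\log^+(R|\lambda_j|)\le\sum_i\log^+(CRq_i)\qquad\text{for all }R\ge1. \tag{3.1}$$

*In particular, for every $s>0$, $\sum q_i^s<\infty$ implies $\sum|\lambda_j|^s<\infty$.*

**Proof.** For $|z|\,\|D_1\|\le1/2$ put $\chi_i=(I-zD_i)^{-1}x_i$. Then $\|\chi_i\|\le2\|x_i\|$. By (2.1) and (2.2),

$$(I-zD_i)\chi_{i+1}=(1+z\langle v_i,\chi_{i+1}\rangle)x_{i+1},\qquad (I-zD_i)p_i=p_i+zx_{i+1}.$$

The scalar factor cannot vanish, since that would force $\chi_{i+1}=0$. As $x_i=x_{i+1}-p_i$, we obtain

$$\chi_i=\Phi_i(\chi_{i+1}),\qquad \Phi_i(y)=\frac{(1+z)y}{1+z\langle v_i,y\rangle}-p_i. \tag{3.2}$$

In homogeneous coordinates $y=\psi/a$, the map $\Phi_i$ is represented by the linear map

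$$M_i(a,\psi)=\bigl(a',(1+z)\psi-a'p_i\bigr),\qquad a'=a+z\langle v_i,\psi\rangle.$$

(i) Let $J=\{i:q_i>1/(20R)\}$ and $m=1+\max J$, with $m=1$ if $J$ is empty. Let $K_i$ be the closed ball of radius $2\|x_i\|$ about $0$ in $X_{\mathbb C}$. For a step $i\notin J$, $|z|\le R$ and $y\in K_{i+1}$,

$$\frac{19}{20}\le\frac{\|p_i\|}{\|x_i\|}\le\frac{21}{20},\qquad |z|\,\|v_i\|\,\|y\|\le\frac2{19}<\frac19.$$

Consequently

$$\|\Phi_i(y)\|\le\Bigl(\frac98\,4Rq_i+\frac{21}{20}\Bigr)\|x_i\|\le2\|x_i\|,\qquad \|\Phi_i'(y)\|\le2R\Bigl(\frac98+\frac9{64}\Bigr)\le4R.$$

Thus $\Phi_i$ maps $K_{i+1}$ into $K_i$. The sets $\Phi_m\circ\cdots\circ\Phi_{n-1}(K_n)$ decrease with $n$, and their diameters are at most

$$(4R)^{n-m}\,4\|x_n\|\le4\cdot5^{m-n}\|x_m\|.$$

Hence $\Phi_m\circ\cdots\circ\Phi_{n-1}(0)$ converges uniformly on $|z|\le R$. The limit has values in $K_m$ and is analytic in the open disc. For small $z$ it equals $\chi_m$, because $\chi_n\in K_n$ there. If the run stops at $n$, the finite composition is already $\chi_m$. In either case we denote the extension by $\chi_m$ as well. Then

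$$(a,\psi)=M_1\cdots M_{m-1}(1,\chi_m) \tag{3.3}$$

is continuous on the closed disc and analytic inside, with $a(0)=1$ and $\chi=\psi/a$. This proves (i).

(ii) Part (i) now applies to every $R\ge1$. Introduce the norms

$$\|(a,\psi)\|_i=\max\Bigl\{|a|,\frac{\|\psi\|}{2\|x_i\|}\Bigr\},$$

and measure $M_i$ from $\|\cdot\|_{i+1}$ to $\|\cdot\|_i$. The quotients $\|p_i\|/\|x_i\|$ are bounded above and away from zero. For $i\in J$ we have $1<20Rq_i$, and hence $\|M_i\|\le C_0Rq_i$ on $|z|\le R$, with $C_0$ independent of $i$ and $R$.

The remaining indices in (3.3) form at most $|J|$ blocks of consecutive integers. Let $M=M_k\cdots M_{l-1}$ belong to such a block, and let $\ell$ be its first component. For $y\in K_l$, the estimates in (i) show that

$$\ell(1,y)\ne0,\qquad \|M(1,y)\|_k=|\ell(1,y)|.$$

The same holds for $ty$ with $t\in\mathbb C$, $|t|\le1$. Therefore $|\ell(0,y)|<|\ell(1,0)|$. Writing $(a,y)=(1,y)+(a-1)(1,0)$, we obtain $\|M\|\le4|\ell(1,0)|$.

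The polynomial $z\mapsto\ell(1,0)$ equals $1$ at $0$ and has no zero in $|z|\le R$. The mean of $\log|\ell(1,0)|$ over $|z|=R$ is thus zero. Since $\|(1,\chi_m)\|_m=1$, the mean of $\log|a|$ in (3.3) is at most $\sum_{i\in J}\log(4C_0Rq_i)$. Every pole of $\chi$ in the disc is a zero of $a$, so Jensen's formula proves (3.1).

For the last assertion, multiply (3.1) by $R^{-s-1}$ and integrate, using

$$\int_1^\infty\log^+(Rt)R^{-s-1}\,dR=\frac{t^s}{s^2}\qquad(0\le t\le1).$$

Only finitely many of the numbers $|\lambda_j|$ and $Cq_i$ exceed $1$. ∎

For normal errors this decides the behavior of each run. Let $\mathcal S_s$ denote the class of compact operators with $s$-summable singular values, so that $\mathcal S_2$ is the Hilbert–Schmidt class.

**Theorem 3.3.** *Let $G=0$, let $D_1$ be normal, and let the run be well defined. Let $X_1$ be the closed span of $x_1,D_1x_1,D_1^2x_1,\dots$. Then*

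(i) *$q_i\to0$ if and only if $D_1|_{X_1}$ is compact;*

(ii) *for $2\le s<\infty$, $\sum q_i^s<\infty$ if and only if $D_1|_{X_1}\in\mathcal S_s$.*

*The "if" parts hold without normality.*

**Proof.** Suppose that $q_i\to0$. By Theorem 3.2, $(I-zD_1)\chi(z)=x_1$ away from the poles $1/\lambda_j$. Let $\Sigma\subset\mathbb C$ be compact and contain neither $0$ nor any $\lambda_j$, and let $P$ be its spectral projection. The function $\zeta^{-1}P\chi(1/\zeta)$ is analytic near $\Sigma$. Outside $\Sigma$ it agrees with

$$(\zeta-D_1|_{PX_{\mathbb C}})^{-1}Px_1.$$

The latter function therefore extends to an entire function which vanishes at infinity. Hence $Px_1=0$.

It follows that $x_1$ is an orthogonal sum of eigenvectors, at most one for each of the distinct values $0,\lambda_1,\lambda_2,\dots$. Their closed span contains $X_1$, and $D_1$ is diagonal on it. The $\lambda_j$ are finite in number or tend to zero. Together with Theorem 3.2(ii), this gives both "only if" parts.

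The "if" parts follow the usual argument, compare [8, 13]. Suppose that $T=D_1|_{X_1}$ is compact. By the Fredholm alternative and the induction in Lemma 3.1, the run stays in $X_1$. Put

$$Q_i=(I-e_1\otimes e_1)\cdots(I-e_{i-1}\otimes e_{i-1}),\qquad w_i=Q_ie_i\in X_1.$$

Then $D_ie_i=Tw_i$ and $Q_{i+1}Q_{i+1}^*=Q_iQ_i^*-w_i\otimes w_i$, so that $\sum w_i\otimes w_i\le I$. Thus $w_i\to0$ weakly and $Tw_i\to0$. For $s\ge2$, Jensen's inequality gives

$$\sum_i\|Tw_i\|^s\le\sum_i\langle w_i,(T^*T)^{s/2}w_i\rangle\le\operatorname{tr}(T^*T)^{s/2}.$$

Finally, (2.2) implies $q_i\le2\|D_ie_i\|$ as soon as $\|D_ie_i\|\le1/2$. ∎

For general errors we need the following notion.

**Definition 3.4.** *An operator $T\in B(X,X)$ is meromorphic if $(I-zT)^{-1}$ is meromorphic in $\mathbb C$. The Laurent coefficients at the poles may have infinite rank.*

**Lemma 3.5.** *Let $T\in B(X,X)$ and $0<R\le\infty$.*

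(i) *Whether $(I-zT)^{-1}$ is meromorphic in $|z|<R$ is unaffected by a finite rank change of $T$.*

(ii) *If it is not meromorphic there, then the vectors $x\in X$ for which $(I-zT)^{-1}x$ is meromorphic there form a meager set.*

**Proof.** Part (i) follows from the Sherman–Morrison formula, whose denominator equals $1$ at $z=0$.

For (ii), let $V$ be the component containing $0$ of the set of points in the disc at which $I-zT$ is invertible. Let $Z$ be the boundary of $V$ in the disc. The norm of $(I-zT)^{-1}$ tends to infinity as $z\in V$ approaches a point of $Z$.

Suppose that distinct points $z_j\in Z$ converge in the disc. By the Banach–Steinhaus theorem, for all $x$ outside a meager set the function $(I-zT)^{-1}x$ on $V$ is unbounded near every $z_j$. Such a function has no meromorphic extension to the disc.

Otherwise $Z$ is discrete in the disc. Its complement is then connected and equals $V$. Some point of $Z$ must be an essential singularity, with infinitely many nonzero Laurent coefficients of negative index. The union of their kernels in $X$ is meager, and for $x$ outside this union the singularity remains essential. ∎

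**Corollary 3.6.** *If $G=0$ and $D_1$ is not meromorphic, then the starting points with a well defined superlinear run form a meager subset of $X$.*

**Proof.** Combine Theorem 3.2(ii) and Lemma 3.5(ii). ∎

**Remark 3.7.** Every quasinilpotent operator is meromorphic, and so is every operator annihilated by a nonzero polynomial. For the latter, all well defined affine runs stop by Lemma 3.1. The necessity of compactness can therefore not be proved with affine equations alone.

## 4. Superlinear rate for nonlinear equations

We now fix $D_1$ with $\|D_1\|<1/2$ and return to the set $\Omega$ of Lemma 2.1. A pair $(G,x_1)$ is called *reduced* if $G$ vanishes near $0$. Reduced pairs are dense in $\Omega$.

Let $\Omega_m$ be the set of pairs whose run reaches an iterate $x_m\ne0$. This set is open, and $x_i,B_i$ depend continuously on the pair in $\Omega_m$ for $i\le m+1$.

The first lemma allows us to change finitely many residuals independently.

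**Lemma 4.1.** *Let $n\ge2$ and $(G,x_1)\in\Omega_{n-1}$. Suppose that $G$ vanishes on a ball about $0$ of radius greater than $\|x_n\|$. Let $W\subset\Omega$ be a neighborhood of this pair. If $\tilde f_1,\dots,\tilde f_n$ are close enough to $f_1,\dots,f_n$, then $W$ contains a reduced pair $(\tilde G,\tilde x_1)$ whose first $n$ residuals are these vectors, and for which $\tilde G\tilde x_i=0$ for all $i\ge n$.*

**Proof.** Compute $\tilde B_i,\tilde p_i$ from $B_1$ and the new residuals by (2.1). Define the points backwards:

$$\tilde x_n=\tilde f_n,\qquad \tilde x_i=\tilde x_{i+1}-\tilde p_i\quad(i<n).$$

Since $x_n=f_n$, these points tend to $x_1,\dots,x_n$ as the new residuals tend to the old ones.

The norms $\|x_1\|>\dots>\|x_n\|$ are distinct. Choose $\rho$ with $\|x_n\|<\rho<\|x_{n-1}\|$ and $Gx=0$ for $\|x\|\le\rho$. For $i<n$, choose smooth functions $\theta_i$ with disjoint compact supports in $(\rho^2,1)$ such that $\theta_i=1$ near $\|x_i\|^2$. Put

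$$\tilde Gx=Gx+\sum_{i<n}\theta_i(\|x\|^2)\,(\tilde f_i-\tilde x_i-G\tilde x_i).$$

The vectors in parentheses tend to zero. For sufficiently close residuals we thus have $(\tilde G,\tilde x_1)\in W$, $\|\tilde x_n\|<\rho$, and $\tilde x_i+\tilde G\tilde x_i=\tilde f_i$ for $i\le n$. By Lemma 2.1, all later iterates stay in $\|x\|<\rho$, where $\tilde G=0$. ∎

For a polynomial $P$, let $\|P\|$ be the largest modulus of its coefficients. We need a standard estimate.

**Lemma 4.2.** *For each cube $Q\subset\mathbb R^k$ with edges parallel to the axes, there is a constant $c_Q$ such that every complex polynomial of degree at most three satisfies*

$$\log\|P\|\le c_Q+\frac1{|Q|}\int_Q\log|P(t)|\,dt.$$

**Proof.** Let $k=1$ and $P(t)=c\prod(t-a_j)$. Then $\|P\|\le|c|\prod(1+|a_j|)$. The function

$$\frac1{|Q|}\int_Q\log|t-a|\,dt-\log(1+|a|)$$

is continuous in $a\in\mathbb C$ and tends to zero at infinity, so it is bounded below. This proves the case $k=1$. For $k>1$, apply it to one variable after another. ∎

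The next lemma is the main step. The operator in it has the form produced by two consecutive Broyden updates. We show that its parameters can be adjusted so that the last residual is nearly algebraic. Testing the completeness of root vectors by means of entire functions is classical, see [7]. Here no growth condition on the resolvent is available, and we replace it by an extremal choice of the parameters.

**Lemma 4.3.** *Let $S,B\in B(X,X)$ with $S$ meromorphic, let $v,\xi_0,\eta_0\in X$, and put*

$$T(\xi,\eta)=S+B\xi\otimes v+B\eta\otimes\xi.$$

*For every $\varepsilon\in(0,1)$ there are $\xi,\eta\in X$ and an algebraic vector $y$ of $T(\xi,\eta)$ such that*

$$\|\xi-\xi_0\|\le\varepsilon,\qquad\|\eta-\eta_0\|\le\varepsilon,\qquad\|y-B\eta\|\le\varepsilon.$$

**Proof.** *Step 1. A resolvent formula.* Define the following meromorphic functions of $z$:

$$\beta(h,l)=z\langle h,(I-zS)^{-1}Bl\rangle,\qquad \alpha(l)=\beta(v,l),$$

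$$\omega(h,k,l)=\alpha(k)\beta(h,l)-\alpha(l)\beta(h,k),$$

$$\Delta(\xi,\eta)=1-\alpha(\xi)-\beta(\xi,\eta)+\omega(\xi,\xi,\eta).$$

Note that $\Delta=1$ at $z=0$. For $T=T(\xi,\eta)$, the vector $w=z(I-zT)^{-1}B\eta$ satisfies

$$w=z(I-zS)^{-1}B(a\xi+b\eta),\qquad a=\langle v,w\rangle,\qquad b=1+\langle\xi,w\rangle.$$

Solving these two scalar equations gives $a=\alpha(\eta)/\Delta$ and $b=(1-\alpha(\xi))/\Delta$. Hence

$$\phi_h(z):=z\langle h,(I-zT)^{-1}B\eta\rangle=\frac{\beta(h,\eta)-\omega(h,\xi,\eta)}{\Delta(\xi,\eta)}. \tag{4.1}$$

*Step 2. Choice of the parameters.* Let $R>0$ be such that $(I-zS)^{-1}$ has no pole on $|z|=R$. Let $\Theta(\xi,\eta)$ be the mean of $\log|\Delta(\xi,\eta)|$ over this circle. The function $\Theta$ is finite, and it is bounded above on

$$N=\{(\xi,\eta):\ \|\xi-\xi_0\|\le\varepsilon,\ \|\eta-\eta_0\|\le\varepsilon\}.$$

Fix $(\xi,\eta)\in N$ with

$$\Theta(\xi,\eta)\ge\sup_N\Theta-1. \tag{4.2}$$

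Let $h\in X$ be a unit vector orthogonal to all algebraic vectors of $T=T(\xi,\eta)$. If there is no such $h$, these vectors are dense and the lemma follows.

We claim that $\phi_h$ is entire. Let $z_0$ be a pole of order $m$ of $(I-zT)^{-1}B\eta$, with Laurent coefficients $c_j$. Comparison of coefficients gives $(I-z_0T)c_j=Tc_{j-1}$ for $j<0$, and hence $(I-z_0T)^mc_j=0$ for $j<0$. The real and imaginary parts of these coefficients are therefore annihilated by $(I-z_0T)^m(I-\bar z_0T)^m$. They are algebraic, so they are orthogonal to $h$. This proves the claim.

*Step 3. A bound for the numerator.* Put $(u_1,\dots,u_5)=(h,\xi,\eta,\xi_0,\eta_0)$. For fixed $z$ on the circle, consider

$$P_z(t,t')=\Delta\Bigl(\sum_jt_ju_j,\ \sum_jt'_ju_j\Bigr),\qquad t,t'\in\mathbb R^5.$$

This is a polynomial of degree at most three. Write $\alpha_j=\alpha(u_j)$ and $\omega_{jkl}=\omega(u_j,u_k,u_l)$. The coefficients of $t_jt'_l$, of $t_j^2t'_l$, and of $t_jt_kt'_l$ with $j\ne k$ are, respectively,

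$$-\beta(u_j,u_l),\qquad\omega_{jjl},\qquad\omega_{jkl}+\omega_{kjl}=\omega_{jkl}-\omega_{klj}.$$

In particular, any two of $\omega_{123},\omega_{231},\omega_{312}$ differ by at most $\|P_z\|$.

Choose the cyclic permutation $(j,k,l)$ of $(1,2,3)$ for which $|\alpha_j|$ is largest. The identity

$$\alpha_j\omega_{jkl}=\alpha_k\omega_{jjl}-\alpha_l\omega_{jjk}$$

gives $|\omega_{jkl}|\le2\|P_z\|$ if $\alpha_j\ne0$. If $\alpha_j=0$, then $\alpha_k=\alpha_l=0$ and $\omega_{jkl}=0$. In both cases $|\omega_{123}|\le3\|P_z\|$, and so

$$|\beta(h,\eta)-\omega(h,\xi,\eta)|\le4\|P_z\|. \tag{4.3}$$

*Step 4. Conclusion.* Let $Q\subset\mathbb R^{10}$ be the cube of half side

$$\frac{\varepsilon}{3+2\|\xi_0\|+2\|\eta_0\|}$$

whose center has $t_4=t'_5=1$ and all other coordinates zero. This cube does not depend on $R,\xi,\eta$ or $h$. For $(t,t')\in Q$, the argument of $\Delta$ in the definition of $P_z$ lies in $N$. By Lemma 4.2 and Fubini's theorem, applied to an integrand which is bounded above, the mean of $\log\|P_z\|$ over the circle is at most $c_Q+\sup_N\Theta$.

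The entire function $\phi_h(z)/z$ equals $\langle h,B\eta\rangle$ at $0$. Jensen's inequality and (4.1)–(4.3) now give

$$\log\bigl(R|\langle h,B\eta\rangle|\bigr)\le\frac1{2\pi}\int_0^{2\pi}\log|\phi_h(Re^{\mathrm i\vartheta})|\,d\vartheta\le\log4+c_Q+1.$$

This holds for every admissible $h$. The distance from $B\eta$ to the subspace of algebraic vectors of $T$ is therefore at most $4e^{c_Q+1}/R$. It is less than $\varepsilon$ if $R$ was chosen large enough. ∎

**Lemma 4.4.** *If $D_1$ is meromorphic, then the reduced pairs whose runs stop are dense in $\Omega$.*

**Proof.** Let $W\subset\Omega$ be open and nonempty, and take a reduced pair in $W$. We may assume that its run does not stop. Choose $n\ge2$ so that $G$ vanishes on a ball about $0$ of radius greater than $\|x_n\|$. Put

$$B=B_{n-1},\qquad S=D_{n-1},\qquad v=v_{n-1},\qquad\xi_0=B^{-1}f_n.$$

The operator $S$ is meromorphic by Lemma 3.5(i). We have $\xi_0\ne0$, and $1+\langle v,\xi_0\rangle\ne0$ because $B_n=B(I+\xi_0\otimes v)$ is invertible.

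Keep $f_1,\dots,f_{n-1}$, and take $\tilde f_n=B\xi$ with $\xi$ near $\xi_0$. Formula (2.1) gives

$$\tilde p_n=-\frac{\xi}{1+\langle v,\xi\rangle},\qquad \tilde v_n=c(\xi)\xi,\qquad c(\xi)=-\frac{1+\langle v,\xi\rangle}{\|\xi\|^2}.$$

Next take $\tilde f_{n+1}=B\eta/c(\xi)$ with $\eta$ near $\eta_0=c(\xi_0)B^{-1}f_{n+1}$. Then

$$\tilde B_{n+1}=I+T(\xi,\eta).$$

Choose $\xi,\eta,y$ by Lemma 4.3, and set

$$\tilde f_{n+2}=(I-\tilde B_{n+1}^{-1})\,y/c(\xi).$$

As $\varepsilon\to0$, the three new residuals tend to $f_n$, $f_{n+1}$ and $(I-B_{n+1}^{-1})f_{n+1}=f_{n+2}$. For small $\varepsilon$, Lemma 4.1 realizes them by a reduced pair in $W$. From the index $n+2$ on, its run is that of the affine equation.

The vector $\tilde x_{n+2}=\tilde f_{n+2}$ is algebraic for $\tilde B_{n+1}$. A finite-dimensional invariant subspace containing it is also invariant under

$$\tilde B_{n+2}=\tilde B_{n+1}+\tilde f_{n+2}\otimes\tilde v_{n+1}.$$

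Hence the new run stops, by Lemma 3.1. ∎

We can now prove the main theorem.

**Theorem 4.5.** *Let $\|D_1\|<1/2$, and let $\mathcal G$ be $\mathcal G^1$ or $\mathcal G^\infty$. There is a residual set $\Omega^*\subset\Omega$ such that, for every pair in $\Omega^*$, the run does not stop and the following statements are equivalent:*

(a) *$q_i\to0$;*

(b) *$\|D_i\|\to0$;*

(c) *$D_1$ is compact.*

*For every pair in $\Omega^*$, moreover, $\sum q_i^2<\infty$ if and only if $D_1$ is a Hilbert–Schmidt operator.*

**Proof.** Since $D_1-D_i$ has finite rank, (b) implies (c). By Theorem 2.2, (c) implies (a). We construct open dense sets $O_m$ such that (a) implies (b) on $\Omega^*=\bigcap_mO_m$.

First, each $\Omega_m$ is dense. If the run of a reduced pair stops at $n\le m$, we apply Lemma 4.1 with a small $\tilde f_n\ne0$. This gives an arbitrarily close reduced pair in $\Omega_n$. Finitely many repetitions lead into $\Omega_m$.

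*Case 1: $D_1$ is not meromorphic.* Choose $R\ge1$ such that $(I-zD_1)^{-1}$ is not meromorphic in $|z|<R$. Let $O_m$ be the set of pairs for which

$$x_i\ne0\quad\text{and}\quad q_i>\frac1{20R}\qquad\text{for some }i\ge m.$$

This set is open. To prove that it is dense, take a reduced pair and an index $n$ as in Lemma 4.1. By Lemma 3.5, there are vectors $y$ arbitrarily close to $f_n$ for which $(I-zD_{n-1})^{-1}y$ is not meromorphic in $|z|<R$. Apply Lemma 4.1 with $\tilde f_n=y$, keeping the earlier residuals. Then $\tilde x_n=y$ and $\tilde D_n=D_{n-1}+y\otimes v_{n-1}$.

For $\chi=(I-z\tilde D_n)^{-1}y$ we have

$$(I-zD_{n-1})^{-1}y=\frac{\chi}{1+z\langle v_{n-1},\chi\rangle}.$$

Thus $\chi$ is not meromorphic in the disc either. The new run is affine from the index $n$ on. By Theorem 3.2(i), infinitely many of its quotients exceed $1/(20R)$. Hence $O_m$ is dense. On $\Omega^*$, no run stops and (a) never holds.

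*Case 2: $D_1$ is meromorphic.* Let $O_m$ be the open set of pairs for which

$$x_i\ne0\quad\text{and}\quad\|D_ie_i\|>\|D_i\|-\frac1m\qquad\text{for some }i\ge m. \tag{4.4}$$

Let $W\subset\Omega$ be open and nonempty. By Lemma 4.4, $W\cap\Omega_m$ contains a reduced pair whose run stops at some $n>m$. Choose a unit vector $e$ with

$$\|D_{n-1}e\|>\|D_{n-1}\|-\frac1m.$$

Using Lemma 4.1, replace $f_n=0$ by $\tilde f_n=-\tau B_{n-1}e$ and keep the earlier residuals. As $\tau\downarrow0$, we have $\tilde D_n\to D_{n-1}$ and $\tilde e_n\to e$. For small $\tau$, the new pair therefore belongs to $W\cap O_m$. Hence $O_m$ is dense.

On $\Omega^*$ no run stops. If (a) holds there, then $\|D_ie_i\|\to0$ by (2.3), and (4.4) gives $\liminf\|D_i\|=0$. Since $\sum\delta_i<\infty$, inequality (2.4) yields (b).

It remains to prove the last assertion. In either case, let a pair in $\Omega^*$ satisfy $\sum q_i^2<\infty$. Then (b) holds, and we may let $n\to\infty$ in (2.5):

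$$\|D_1^*h\|^2\le\sum_i\langle h,D_ie_i\rangle^2.$$

Summation over an orthonormal basis gives

$$\operatorname{tr}(D_1D_1^*)\le\sum_i\|D_ie_i\|^2,$$

which is finite by (2.3). The reverse implication is Theorem 2.2. ∎

In the original variables we obtain the converse announced in the introduction.

**Corollary 4.6.** *Let $X,Y$ be separable real Hilbert spaces, $\hat x\in X$, and $A,B_1\in B(X,Y)$ with $A$ invertible and $\|A^{-1}B_1-I\|<1/2$. Consider the maps $F$ defined near $\hat x$ with $F\hat x=0$ and $F'_{\hat x}=A$. The following statements are equivalent:*

(a) *$B_1-A$ is compact.*

(b) *For every such $F$ with Lipschitz continuous derivative, (1.1) is well defined and $q_i\to0$ for all $x_1$ in some neighborhood of $\hat x$.*

(c) *For every such $F$ of class $C^\infty$, each neighborhood of $\hat x$ contains a nonmeager set of starting points for which (1.1) is well defined and $q_i\to0$.*

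*The equivalence remains true if "compact" is replaced by "Hilbert–Schmidt" and "$q_i\to0$" by "$\sum q_i^2<\infty$".*

**Proof.** Theorem 2.2 shows that (a) implies (b), and (b) implies (c) by Baire's theorem.

For the remaining implication, take $\mathcal G=\mathcal G^\infty$. The set $\Omega\setminus\Omega^*$ is meager in $\mathcal G\times U$, and $U$ has a countable base. By the Kuratowski–Ulam theorem [12, Chapter 15], its section at $G$ is meager in $U$ for all $G$ outside a meager subset of $\mathcal G$. Since $\mathcal G$ is complete, such a $G$ exists. Put

$$Fx=A\bigl(x-\hat x+G(x-\hat x)\bigr).$$

The section of $\Omega$ at $G$ is a punctured ball. If (a) fails, Theorem 4.5 shows that the starting points in this ball with $q_i\to0$ form a meager set. Thus (c) fails. The Hilbert–Schmidt statement follows in the same way. ∎

**Remark 4.7.** The failure for a noncompact $D_1$ is uniform on $\Omega^*$. In Case 1 we have $\limsup q_i\ge1/(20R)$. In Case 2, (2.3) and (4.4) give

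$$\limsup_{i\to\infty}q_i\ge(1-\kappa)\inf\{\|D_1-K\|:K\text{ compact}\}.$$

The map $F$ in the last proof can be chosen arbitrarily close to $A(x-\hat x)$ in the $C^\infty$ topology, and the two maps have the same Taylor series at $\hat x$.

**Remark 4.8.** Theorem 4.5 is a statement about Baire category in the two spaces $\mathcal G$. It does not say that a noncompact error spoils the superlinear rate for every equation, which would contradict Remark 3.7. Nor does it say that $B_i\to A$ for a prescribed equation. The proof uses cutoff functions, and we do not know whether Corollary 4.6 holds for real analytic $F$.

## 5. Applications

Sachs [13, Section 4] applies his theorem to equations whose derivative is the identity plus a Hilbert–Schmidt operator. The initial operators considered there reproduce the identity part exactly. We examine what happens in a linear problem when the noncompact part is only approximated.

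Let $X=Y=L_2(0,1)$. Let $a,b$ be continuous functions without zeros on $[0,1]$, regarded as multiplication operators. Let $K,K_1$ be compact operators, for instance integral operators with square integrable kernels. Consider

$$ax-Kx=g,\qquad B_1=b-K_1, \tag{5.1}$$

and assume that $A=a-K$ and $B_1$ are invertible.

**Theorem 5.1.** *For the well defined runs of Broyden's method on (5.1), the following statements hold.*

(i) *If $b=a$, every run is superlinear.*

(ii) *If $b/a$ is a constant different from $1$, a run is superlinear only if it stops.*

(iii) *If $b/a$ is not constant, the starting points of the superlinear runs form a meager set.*

**Proof.** The operator $D_1=A^{-1}B_1-I$ differs from multiplication by $b/a-1$ by a compact operator. Part (i) is the known case and follows from Theorem 3.3.

In (ii), $D_1-cI$ is compact for some $c\ne0$. Hence $(\zeta-D_1)^{-1}$ is meromorphic for $\zeta\ne c$, and in particular at $\zeta=0$. The function

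$$\chi(z)=(I-zD_1)^{-1}(x_1-\hat x)$$

is thus meromorphic on the Riemann sphere, except possibly at $1/c$. If the run is superlinear, Theorem 3.2 removes this exception, and $\chi$ is rational. Choose a nonzero polynomial $r$ such that $r\chi$ is a polynomial. After multiplication by its conjugate, we may assume that $r$ is real. Comparing a coefficient of large index $n$ gives

$$\sum_jr_jD_1^{n-j}(x_1-\hat x)=0.$$

So $x_1-\hat x$ is algebraic, and the run stops by Lemma 3.1.

In (iii), the essential spectrum of $D_1$ is the range of $b/a-1$, which is a nondegenerate interval. A meromorphic operator has countable spectrum. Hence $D_1$ is not meromorphic, and Corollary 3.6 applies. ∎

**Remark 5.2.** Parts (ii) and (iii) hold however small $b-a$ is and however smooth the kernels are. In particular, the initial operator $B_1=(1+\varepsilon)A$ with $0<|\varepsilon|<1$ and $B_1=(1+\varepsilon)a-K_1$ both fall under (ii). For the first, $D_1=\varepsilon I$ and every well defined run stops. For the second, every well defined run which does not stop has $\limsup q_i>0$.
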